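# A short derivation of the expected accuracy of the k-nearest neighbor classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Okamoto and Yugami determined the exact expected accuracy of the k-nearest neighbor classifier (k-NN) for m-of-n concepts with irrelevant attributes, attribute noise, and class noise. We give a shorter proof of their result for its whole range of parameters. The main step redraws the labels of training instances that are too distant to vote. Each distance then contributes a difference of two trinomial sums, and ties in distance never have to be counted. The domain and all three types of noise enter through one product of polynomials. The resulting formula equals the original one, but contains no summation whose length grows with the size of the training set.

*Keywords:* k-Nearest neighbor classifier; Average-case analysis; Expected accuracy; Coupling; Generating function

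## 1. Introduction

An instance-based learner keeps its training data and postpones generalization until a query arrives. The basic example is k-NN, which lets the k stored instances closest to the query vote on its class. With Boolean attributes, many instances lie at the same distance from the query, and these ties complicate an exact analysis.

Much of the theory of k-NN concerns limits and bounds. Cover and Hart [2] compared the limiting risk with the Bayes risk. Chaudhuri and Dasgupta [1] proved finite-sample bounds that allow ties. They attach a continuous random variable to each instance and condition on the $(k+1)$st neighbor, which makes the votes independent and identically distributed. For an exact calculation, however, this device requires more than k training instances and leaves an integral to evaluate.

Finite formulas are known in related settings. Steele [12] computed exact bootstrap expectations of k-NN learners, starting from a given data set. Drory et al. [4] expressed the accuracy under label noise as a multinomial sum, using the approximation that the labels of the neighbors are independent draws from one distribution.

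Average-case analysis [11] asks for the accuracy as an explicit function of the domain. Langley and Iba [5] obtained such a function for 1-NN and conjunctive concepts, and Okamoto and Satoh [6] for k-NN with uniform, noise-free attributes. Okamoto and Yugami added noise [7,8], and found a simple expression for arbitrary discrete concepts when $k=1$ [9].

The closest work is their journal paper [10]. Its main result, Eqs. (6), (34), (44) and (45) there, is the exact accuracy for every k, with noise on neither, either, or both of the training and test instances. The proof splits on the distance of the kth neighbor. It then enumerates five counts: the closer instances, the tied instances, the positive instances in each group, and the positive tied instances that are selected. Further enumerations handle overlaps between attribute vectors and flipped attributes.

We prove this result again, using no result of [10]. We keep its grouping of test instances and its split on the distance of the kth neighbor. A relabeling argument replaces the enumeration of ties, and a generating function replaces the enumeration of overlaps and flips. The tools are standard: labels are conditionally independent given positions (see, e.g., [3]), and drawing outcomes that cannot affect the result goes back to Fermat's solution of the problem of points. We have not found the resulting identity, Claim 3, in the literature.

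First, Section 3.1 proves this identity and settles the noise-free domain. Next, Section 4.1 adds noise and completes the proof of the main theorem. Sections 3.2 and 4.2 recover the remaining claims of [10], and Appendix A converts our formula into the original nested sums.

## 2. Problem description

We use the model of [10], whose parameters are listed in Table 1. An instance has $n$ relevant and $l$ irrelevant Boolean attributes, all independent. Its label is 1 (positive) if at least $m$ relevant attributes equal 1, and 0 (negative) otherwise. Noise then flips each attribute and the label independently. We call values before noise *clean*, and values after noise *observed*.

**Table 1.** Parameters of the domain

| Symbol | Meaning |
|---|---|
| $N,\ k$ | Numbers of training instances and of voters, $1\le k\le N$ |
| $n,\ l$ | Numbers of relevant and irrelevant attributes |
| $m$ | Threshold of the concept |
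| $p,\ q$ | Probability that a clean relevant, or irrelevant, attribute is 1 |
| $\sigma_r,\ \sigma_i,\ \sigma_c$ | Flip rates for relevant attributes, irrelevant attributes, and the label |

All probabilities may be anywhere in $[0,1]$. The training instances are independent and share one triple of noise rates. The test instance is independent of them and may have a different triple.

The classifier sees observed values only. It sorts the training instances by Hamming distance from the test instance, ordering equal distances by an independent uniform permutation. The first $k$ instances vote, and a fair coin settles an even split. The *expected accuracy* $\mathscr A$ is the probability that the answer equals the observed test label.

A *$\theta$-coin* is a random bit that equals 1 with probability $\theta$. We set $0^0=1$.

**Definition 1.** The binomial and trinomial probabilities are

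$$
B(c;r,\theta)=\binom rc\theta^c(1-\theta)^{r-c},\qquad
T(a,b;N,\alpha,\beta)=\frac{N!\,\alpha^a\beta^b(1-\alpha-\beta)^{N-a-b}}{a!\,b!\,(N-a-b)!}. \tag{1}
$$

Both are zero outside their usual ranges.

**Definition 2.** Let $\operatorname{maj}(j)$ be $1$, $\frac12$ or $0$ according as $j$ is greater than, equal to, or less than $k/2$. For integers $a,b\ge0$ with $a+b\le k$, put

$$
V(a,b;\theta)=\sum_{c=0}^{k-a-b}B(c;k-a-b,\theta)\operatorname{maj}(a+c). \tag{2}
$$

This is the probability of a positive answer when $a$ votes are positive, $b$ are negative, and the others are independent $\theta$-coins.

## 3. Analysis in a noise-free domain

We first reduce the accuracy to the distribution of a single training instance. This reduction is valid with or without noise. We then compute that distribution in the noise-free case.

### 3.1. Expected accuracy

Say that an attribute vector has *type* $(x,y)$ if exactly $x$ relevant and $y$ irrelevant attributes equal 1. Let $Q^+(x,y)$ be the probability that the test instance has type $(x,y)$ and a positive label, and define $Q^-(x,y)$ likewise for a negative label.

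Let $P_{\rm pos}$ be the probability that k-NN answers positive on a fixed vector $\tau$. We shall see that it depends only on the type of $\tau$. Since the test instance is independent of the training set,

$$
\mathscr A=\sum_{x=0}^n\sum_{y=0}^l\Big\{Q^+(x,y)P_{\rm pos}(x,y)+Q^-(x,y)\big(1-P_{\rm pos}(x,y)\big)\Big\}. \tag{3}
$$

To compute $P_{\rm pos}$, let $D$ be the distance from $\tau$ to one training instance, and let $Y$ be the label of that instance. Put

$$
\alpha_d=\Pr(D<d,\,Y=1),\qquad \beta_d=\Pr(D<d,\,Y=0),\qquad
\eta_d=\frac{\alpha_{d+1}-\alpha_d}{\alpha_{d+1}+\beta_{d+1}-\alpha_d-\beta_d}. \tag{4}
$$

Thus $\eta_d=\Pr(Y=1\mid D=d)$. If $\Pr(D=d)=0$, we set $\eta_d=\frac12$.

**Claim 3.** *For any joint distribution of $D\in\{0,\dots,n+l\}$ and $Y\in\{0,1\}$,*

$$
P_{\rm pos}=\sum_{d=0}^{n+l}\ \sum_{a+b<k}\Big\{T(a,b;N,\alpha_d,\beta_d)-T(a,b;N,\alpha_{d+1},\beta_{d+1})\Big\}\,V(a,b;\eta_d). \tag{5}
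$$

**Proof.** Let $E_r$ be the event that fewer than $k$ training instances have distance less than $r$. Then $E_{d+1}\subseteq E_d$, and the kth neighbor has distance $d$ exactly on $E_d\setminus E_{d+1}$.

Fix $d$, and replace the label of every training instance at distance greater than $d$ by a fresh $\eta_d$-coin. Let $Z$ be the event that k-NN answers positive after this change. On $E_d\setminus E_{d+1}$ no replaced label votes, so for the original classifier

$$
\Pr(\text{positive answer, kth neighbor at distance }d)=\Pr(Z\cap E_d)-\Pr(Z\cap E_{d+1}). \tag{6}
$$

Let $r$ be $d$ or $d+1$. Condition on all distances, on the sorted order, and on the labels at distances less than $r$, none of which was replaced. This fixes which instances vote. The remaining labels are independent $\eta_d$-coins: those at distance $d$ by Eq. (4) and the independence of the instances, and those beyond $d$ by construction.

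With probability $T(a,b;N,\alpha_r,\beta_r)$, exactly $a$ positive and $b$ negative instances have distance less than $r$. If $a+b<k$, they all vote, together with $k-a-b$ of the coins. Hence

$$
\Pr(Z\cap E_r)=\sum_{a+b<k}T(a,b;N,\alpha_r,\beta_r)\,V(a,b;\eta_d). \tag{7}
$$

Substitute this into Eq. (6) and sum over $d$. $\square$

Now assume that there is no noise. Then $Q^+(x,y)$ for $x\ge m$, and $Q^-(x,y)$ for $x<m$, equal $B(x;n,p)B(y;l,q)$. The other weights are zero.

Let $U$ be the number of clean relevant attributes equal to 1 in the training instance. The pair $(U,D)$ is a sum of independent contributions, one from each attribute. For $\tau$ of type $(x,y)$ we therefore have

$$
\mathbb E[w^Uz^D]=\big(pw+(1-p)z\big)^x\,(pwz+1-p)^{n-x}\,\big(q+(1-q)z\big)^y\,(qz+1-q)^{l-y}. \tag{8}
$$

The coefficients of $w^uz^e$ with $e<d$ and $u\ge m$ add up to $\alpha_d$. Those with $e<d$ and $u<m$ add up to $\beta_d$. Both sums depend only on the type of $\tau$, and Eqs. (3)–(5) now give the accuracy explicitly.

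### 3.2. Predicted behavior

For $k=1$, only $a=b=0$ occurs in Eq. (5), and $V(0,0;\theta)=\theta$. We obtain the familiar expression

$$
P_{\rm pos}=\sum_{d=0}^{n+l}\big\{\Pr(D\ge d)^N-\Pr(D>d)^N\big\}\,\eta_d. \tag{9}
$$

For $k=N$ every instance votes. Hence $P_{\rm pos}=V(0,0;\theta)$ for every $\tau$, where $\theta=\sum_{u\ge m}B(u;n,p)$, and

$$\mathscr A=\theta P_{\rm pos}+(1-\theta)(1-P_{\rm pos}).$$

If $p=\frac12$ and $m=(n+1)/2$, then $\theta=\frac12$ and so $\mathscr A=\frac12$. These are Claim 4 and Corollary 5 of [10].

## 4. Analysis in a noisy domain

Eqs. (3)–(5) remain in force when types, distances and labels refer to observed values. Only the distribution of a single instance has to be recomputed.

### 4.1. Expected accuracy

Consider a relevant attribute on which $\tau$ equals 1. In a training instance, a clean 1 adds one to $U$ and disagrees with $\tau$ if it is flipped. A clean 0 disagrees with $\tau$ if it is not flipped. The factor of this attribute is therefore $g_{p,\sigma_r}(w,z)$, where

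$$
g_{\rho,\sigma}(w,z)=\rho w\,(1-\sigma+\sigma z)+(1-\rho)\big(\sigma+(1-\sigma)z\big). \tag{10}
$$

Where $\tau$ equals 0, flipping and not flipping exchange roles, so $\sigma$ becomes $1-\sigma$. Irrelevant attributes do not contribute to $U$, so for them we put $w=1$. Write $D=D_1+D_2$ for the relevant and irrelevant parts of the distance. By independence, $\mathbb E[w^Uz_1^{D_1}z_2^{D_2}]$ equals

$$
\Phi_{x,y}=g_{p,\sigma_r}(w,z_1)^x\;g_{p,1-\sigma_r}(w,z_1)^{n-x}\;g_{q,\sigma_i}(1,z_2)^y\;g_{q,1-\sigma_i}(1,z_2)^{l-y}. \tag{11}
$$

Given all clean and observed attributes, the observed label is positive with probability $\gamma_U$, where $\gamma_u=\sigma_c$ for $u<m$ and $\gamma_u=1-\sigma_c$ for $u\ge m$. Expand $\Phi_{x,y}$ in powers $w^0,\dots,w^n$. Let $\Phi^+_{x,y}$ be the result of replacing each $w^u$ by $\gamma_u$, and $\Phi^-_{x,y}$ the result of replacing it by $1-\gamma_u$.

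The coefficient $[z_1^sz_2^t]\Phi^\pm_{x,y}$ is then the probability that $D_1=s$, $D_2=t$, and the label has the indicated sign. With the training noise rates, this gives

$$
\alpha_d=\sum_{s+t<d}[z_1^sz_2^t]\Phi^+_{x,y},\qquad
\beta_d=\sum_{s+t<d}[z_1^sz_2^t]\Phi^-_{x,y}. \tag{12}
$$

Again these depend only on the type of $\tau$. Finally, the type of an instance is its pair of distances from the all-zero vector. With the test noise rates, we thus have

$$
Q^\pm(x,y)=[z_1^xz_2^y]\Phi^\pm_{0,0}. \tag{13}
$$

This completes the proof of the main result.

**Theorem 4.** *For all values of the parameters in Table 1, and for any training and test noise rates, the expected accuracy of k-NN is given by Eqs. (3)–(5), with $\alpha_d$, $\beta_d$ and $Q^\pm$ given by Eqs. (12) and (13).*

The four accuracies of [10] are the cases in which each of the two noise triples is $(0,0,0)$ or $(\sigma_r,\sigma_i,\sigma_c)$. The next claim, proved in Appendix A, shows that the theorem also yields them in their original form.

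**Claim 5.** *In these four cases, the formula of Theorem 4 expands into Eqs. (6), (34), (44) and (45) of [10]. The expressions for $P_{\rm pos}$ agree separately for each $x$, $y$ and $d$.*

### 4.2. Predicted behavior

#### 4.2.1. Effects of noise

Some noise rates have no effect, while others destroy all information. The following statement includes Claims 6–8 of [10].

**Claim 6.** *If $q=\frac12$, then $\mathscr A$ does not depend on irrelevant attribute noise. Moreover, $\mathscr A=\frac12$ if the training instances or the test instance satisfy either (i) $\sigma_c=\frac12$, or (ii) $\sigma_r=p=\frac12$ and $m=(n+1)/2$.*

Class noise rescales the advantage over random guessing. The next statement gives Claims 9–11 of [10], without their assumption that attribute noise is absent.

**Claim 7.** *Introducing class noise of rate $\sigma_c$ on the test instance multiplies $2\mathscr A-1$ by $1-2\sigma_c$. For $k=1$ the same holds for the training instances, so class noise on both multiplies $2\mathscr A-1$ by $(1-2\sigma_c)^2$.*

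#### 4.2.2. Cost of evaluation

For fixed $k$, the nested sum of [10] has on the order of $N^2$ terms for each type and distance. No summation range in Eq. (5) depends on $N$.

**Claim 8.** *With $h=n+l\ge1$, the expected accuracy can be computed in $O\big(h^5+h^3(k^2+\log N)\big)$ arithmetic operations.*

## 5. Concluding remarks

We have derived the accuracy formulas of Okamoto and Yugami from one relabeling argument and one product of polynomials. The number of tied instances, the number of positive ones among them, and the hypergeometric selection from them are absent from the derivation. Even values of $k$, the case $k=N$, and the different placements of noise need no separate treatment.

Claim 8 addresses the cost of evaluation for large training sets, a difficulty raised in [10]. It counts arithmetic operations, and we have not studied the numerical precision they require.

Claim 3 uses neither the target concept nor the Hamming metric. To treat another discrete domain, it is enough to find the joint distribution of the distance and label of one training instance. We leave open whether Eq. (5) can be used to prove the trends in the optimal value of $k$ that were observed numerically in [10].

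## Appendix A. Proof of Claim 5

**Proof.** Write $H(c;e,j,r)=\binom jc\binom{e-j}{r-c}\big/\binom er$. Fix $x,y,d$, and put $L=\alpha_d+\beta_d$, $\mu=\Pr(D=d)$, $\eta=\eta_d$ and $\lambda=\alpha_d/L$, with $\lambda$ arbitrary in $[0,1]$ if $L=0$. In this notation, the term for distance $d$ in Eqs. (7) and (35) of [10] is

$$
\sum_{i=0}^{k-1}\sum_{e=k-i}^{N-i}T(i,e;N,L,\mu)\sum_aB(a;i,\lambda)\sum_jB(j;e,\eta)\sum_cH(c;e,j,k-i)\operatorname{maj}(a+c). \tag{A.1}
$$

Cancelling factorials gives $B(j;e,\eta)H(c;e,j,r)=B(c;r,\eta)B(j-c;e-r,\eta)$. The sums over $j$ and $c$ therefore reduce to $V(a,i-a;\eta)$. Now write the sum over $e\ge k-i$ as the sum over all $e$ minus the sum over $e<k-i$.

In the first part, $\sum_eT(i,e;N,L,\mu)B(a;i,\lambda)=T(a,i-a;N,\alpha_d,\beta_d)$. This gives the first trinomial sum in our Eq. (5).

In the second part, tossing $e$ of the coins first shows that

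$$V(a,i-a;\eta)=\sum_jB(j;e,\eta)\,V(a',b';\eta),\qquad a'=a+j,\quad b'=i+e-a-j.$$

The product $T(i,e;N,L,\mu)B(a;i,\lambda)B(j;e,\eta)$ is the probability that the positive and negative counts are $(a,i-a)$ below distance $d$ and $(j,e-j)$ at distance $d$. Its sum with $a',b'$ fixed is $T(a',b';N,\alpha_{d+1},\beta_{d+1})$. Since $e<k-i$ means $a'+b'<k$, this gives the second trinomial sum.

It remains to match the probabilities for a single instance. By the binomial theorem,

$$
[w^{u_0}z^u]\,g_{p,1-\sigma_r}(w,z)^n=B(u_0;n,p)\sum_sB(s;u_0,\sigma_r)\,B(u-u_0+s;n-u_0,\sigma_r).
$$

The sum over $s$ is the quantity $P_{\rm nr}(u_0,u)$ of [10], and the irrelevant attributes give $P_{\rm ni}$ in the same way. Weighting by $\gamma_{u_0}$ or $1-\gamma_{u_0}$ and summing over clean types turns our Eq. (13) into their Eqs. (27)–(33).

Finally, the distribution of a labeled instance is invariant under permutations within each group of attributes. Given its type $(u,v)$ and its label, the numbers $s,t$ of relevant and irrelevant ones that it shares with $\tau$ are thus independent and hypergeometric. As $D=x+y+u+v-2(s+t)$, the probability of distance $d$ and label $\pm$ is

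$$
\sum_{u,v}Q^\pm(u,v)\sum_{2(s+t)=x+y+u+v-d}H(s;n,x,u)\,H(t;l,y,v),
$$

where $Q^\pm$ is taken at the training rates. Adding over labels and distances as appropriate gives the expressions for $L$, $\mu$, $L\lambda$ and $\mu\eta$ in Eqs. (36), (37), (41) and (42) of [10]. At zero noise these are their Eqs. (10), (9), (17) and (19). Our Eq. (3) is then their outer sum in each of the four cases. $\square$

## Appendix B. Proofs of Claims 6 and 7

The weights $Q^++Q^-$ sum to 1, so Eq. (3) can be written as

$$
2\mathscr A-1=\sum_{x,y}\big(Q^+(x,y)-Q^-(x,y)\big)\big(2P_{\rm pos}(x,y)-1\big). \tag{B.1}
$$

**Proof of Claim 6.** The first assertion follows from $g_{1/2,\sigma}(1,z)=(1+z)/2$.

Under (i), the observed label is a fair coin independent of the observed attributes. The same holds under (ii), because those attributes are independent of $U$ and $\Pr(U\ge m)=\frac12$. If this applies to the test instance, then $Q^+=Q^-$. If it applies to the training instances, then the votes are independent fair coins and $P_{\rm pos}=\frac12$. In both cases the sum (B.1) vanishes. $\square$

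**Proof of Claim 7.** Class noise leaves $\Phi^++\Phi^-$ unchanged and multiplies $\Phi^+-\Phi^-$ by $1-2\sigma_c$. On the test instance, it therefore multiplies $Q^+-Q^-$ by this factor.

On the training instances, it preserves the distribution of $D$ and multiplies each $2\eta_d-1$ by the same factor. The weights in Eq. (9) sum to 1, so for $k=1$ it also multiplies $2P_{\rm pos}-1$ by this factor. Now apply Eq. (B.1). $\square$

## Appendix C. Proof of Claim 8

**Proof.** There are $O(h^2)$ types. To evaluate Eq. (12), set $z_1=z_2$ and multiply the $h$ factors of Eq. (11) in turn. Each factor has at most four terms and each partial product has $O(h^2)$ terms, so this costs $O(h^3)$ per type. Eq. (13) needs one expansion in three variables, at cost $O(h^4)$.

For each of the $O(h^3)$ triples $(x,y,d)$, the values of $V$ follow in $O(k^2)$ operations from $V(a,k-a;\theta)=\operatorname{maj}(a)$ and Pascal's recursion

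$$V(a,b;\theta)=\theta V(a+1,b;\theta)+(1-\theta)V(a,b+1;\theta)\qquad(a+b<k).$$

The trinomial probabilities with $a+b<k$ take $O(k^2)$ operations once $(1-\alpha-\beta)^{N-k+1}$ is known. Repeated squaring gives this power in $O(\log N)$ operations. $\square$
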